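\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\title{Which regression models can be corrected from replicates when symmetric measurement errors depend on the truth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the distribution of measurement error differs between individuals and depends on the true covariate, corrections which pool errors across a sample lose their justification. We ask which regression models can still be corrected from a fixed number of replicate measurements. Errors are taken to be nondifferential, and each individual's errors are independent draws from their own unknown distribution, symmetric about zero. For the mean model $E(Y|X)=H(\alpha+\beta X)$, with $H$ analytic, $H'>0$, $\beta\neq0$, bounded parameters, and a bounded continuous covariate, we give a complete classification. If the errors have an exponential moment of sufficiently high fixed order, then some number of replicates guarantees identification if and only if $H$ is a ratio of exponential polynomials. If only finitely many moments are assumed, the condition is that $H$ be rational. In the identified cases an explicit estimating equation is root-$n$ consistent and asymptotically normal. Thus logistic regression is identified in the first setting but not the second, while probit and complementary log-log regression are identified in neither, however many replicates are taken.
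\end{abstract}

\section{Introduction}
Measurement error in a covariate biases regression estimates, and most techniques for removing this bias suppose that a single error distribution applies to everyone. In practice the precision of an instrument often changes with the quantity being measured, and some individuals are harder to measure than others. Both the spread and the shape of the error may then depend on the true value, and on characteristics which are never recorded.

\citet{SWY} free simulation extrapolation \citep{CS} from the assumption of normal errors. With replicate measurements and symmetric errors, they observe that a signed contrast of the replicates is distributed as the error in a weighted average, and they resample these contrasts across individuals. They point out that the argument fails when errors depend on the truth, and the remedy which they suggest needs validation data. This leaves open whether any technique can correct for such errors from replicates alone.

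We show that the answer depends on the regression function, and we find the dividing line. For single-index mean models with an increasing analytic response function, and errors with an exponential moment, a fixed number of replicates suffices exactly when the response function is a ratio of exponential polynomials. With only polynomial moments it suffices exactly when the function is rational. When the condition holds we give an estimator which needs no extrapolant, no bandwidth, and no estimate of an error distribution. When it fails, we construct one distribution for the observed data which is compatible with \emph{every} continuous regression function near the given one. No procedure can then be consistent throughout the model. This converse, which applies to general analytic regression functions, is our main contribution.

The closest earlier work is that of \citet{Buzas}, described in \citet[Chapter~6]{CRSC}. It uses a symmetric measurement and an instrument to obtain unbiased estimating equations for mean functions which are linear-fractional in an exponential of the covariate, including logistic regression. Our estimator extends this idea. Polynomial regression with replicates was treated by \citet{HNIP}. Corrections for other models typically require a known error distribution \citep{Stef,Nak,TM}, normal errors with individual variances \citep{DS}, or at least one error which is independent of the truth \citep{HW,Li,Sch}. \citet{HS} allow dependence on the truth, but require conditional independence given the true covariate, together with injectivity of certain integral operators. The recent proposals of \citet{EZ} and \citet{WH} reduce bias by expansions in the moments of the error. We are not aware of an earlier characterization of the models that can be corrected under symmetry alone.

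Our question has a counterpart in panel data, where \citet{Cham} showed that the logit is exceptional among two-period binary models with fixed effects; see also \citet{Bon} and \citet{DDM}. Our proofs borrow two algebraic ideas. One is the description, by polynomials, of signed measures which are invisible in discrete tomography \citep{HT}. The other is the use of the Nullstellensatz to invert a polynomial matrix of full rank \citep{YG}.

\section{Background}
\subsection{Notation and Available Data}
We observe $n$ independent copies of $(Y,Z,\bX^*)$. Here $Y$ is the outcome, $Z$ contains the error-free covariates, and $\bX^*=(X_1^*,\dots,X_k^*)$ contains $k$ replicates of a scalar covariate $X$, with
\[X_j^*=X+U_j,\qquad j=1,\dots,k.\]
Write $\bU=(U_1,\dots,U_k)$ and $\one=(1,\dots,1)$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $E(Y|X,Z,\bU)=m(X,Z)$, where $m$ is the regression function.
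\item[(A2)] Given $(X,Z)$, the distribution of $\bU$ is unchanged when the sign of any one coordinate is reversed.
\item[(A3)] There is a random distribution $F$, symmetric about zero, such that given $(X,Z,F)$ the errors $U_1,\dots,U_k$ are independent with distribution $F$.
\end{itemize}
In (A3), $F$ is the individual's own error distribution, and its relationship with $(X,Z)$ is unrestricted. Assumption (A3) implies (A2), which also permits replicates that are not identically distributed. A parameter is \emph{identified} in a class of models if any two members with the same distribution of observed data have the same parameter value. All intervals below have positive length.

\subsection{Sign Changes and Exponential Polynomials}
Take $t\in\C^r$ with $r\le k$, and a sign vector $\epsilon\in\{-1,1\}^r$. Under (A2), conditionally on $(X,Z)$,
\begin{equation}\label{eq:sign}
\sum_{j=1}^r\epsilon_jt_jX_j^*\ \stackrel{d}{=}\ (\epsilon\cdot t)X+\sum_{j=1}^rt_jU_j,\qquad\text{where }\epsilon\cdot t=\sum_{j=1}^r\epsilon_jt_j .
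\end{equation}
The signs alter the coefficient of $X$ but not the distribution of the error. \citet{SWY} use two sign vectors, giving coefficients one and zero. We will use all of them.

An \emph{exponential polynomial} is a finite complex linear combination of the functions $x^de^{\lambda x}$, with $d\in\{0,1,\dots\}$ and $\lambda\in\C$. Let $\E_t$ be the span of those $x^de^{\lambda x}$ for which at least $d+1$ sign vectors satisfy $\epsilon\cdot t=\lambda$. Equivalently, $\E_t$ is the solution space of $\prod_\epsilon(d/dx-\epsilon\cdot t)f=0$.

Let $m$ be real-analytic on an interval. A \emph{representation of length $r$} is an identity $mq=p$, where $p,q\in\E_t$, $t\in\C^r$, and $q\not\equiv0$. We call it \emph{real} if $t$, $p$, and $q$ are real and $q>0$ on the interval. The \emph{order} $\ord(m)$ is the least length $r\geq1$ of a representation, and is infinite if there is none. Appending a zero to $t$ enlarges $\E_t$, so every length beyond the order is also available. The order is unchanged by restriction to a subinterval, or by an invertible affine change of $x$.

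The order is finite exactly when $m$ is a ratio of exponential polynomials. Indeed, suppose the numerator and denominator involve exponents $\lambda_1,\dots,\lambda_L$ and powers up to $d$. After multiplication by $\exp(-\sum_l\lambda_lx/2)$, both lie in $\E_t$ for $t=(\lambda_1/2,\dots,\lambda_L/2,0,\dots,0)$, with $d$ zeros.

\section{Correction by Sign Changes}
\subsection{Estimation Procedure}\label{sec:proc}
Consider the model $m(X,Z)=H(\theta_0^\top D)$, where $D=(1,X,Z^\top)^\top$, $H$ is known, and $\theta_0$ lies in a compact set $\Theta$. Put $D_j^*=(1,X_j^*,Z^\top)^\top$. For each $\theta$, the quantities $\theta^\top D_j^*$ are replicates of the index $\theta^\top D$ with symmetric errors. The procedure is as follows.
\begin{enumerate}
\item Find a representation $Hq=p$, say of length $r$.
\item Form the functions $P$ and $Q$ of Section~\ref{sec:form}. They have $\ell=r$ arguments for a real representation, and $\ell=4r$ in general.
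\item With $\eta^*(\theta)=(\theta^\top D_1^*,\dots,\theta^\top D_\ell^*)$, compute for each individual
\[\psi(\theta)=D_{\ell+1}^*\,\bigl\{YQ(\eta^*(\theta))-P(\eta^*(\theta))\bigr\}.\]
\item Let $\widehat\theta$ minimize $\|n^{-1}\sum_{i=1}^n\psi_i(\theta)\|$ over $\Theta$.
\end{enumerate}

\subsection{Formation of the Estimating Function}\label{sec:form}
Let $f(x)=x^de^{\lambda x}$ belong to $\E_t$. Choose distinct sign vectors $\epsilon^0,\dots,\epsilon^d$ with $\epsilon^i\cdot t=\lambda$. Take $a=(1,2,\dots,2^{r-1})$, so that the numbers $s_i=\epsilon^i\cdot a$ are distinct, and define
\[T_f(w)=\sum_{i=0}^d\frac{\bigl(\sum_j\epsilon^i_ja_jw_j\bigr)^d\exp\bigl(\sum_j\epsilon^i_jt_jw_j\bigr)}{\prod_{i'\neq i}(s_i-s_{i'})},\qquad w\in\R^r .\]
Extend $T_f$ to all $f\in\E_t$ by linearity. If $\bU\in\R^r$ is invariant under sign changes and has the necessary moments, then
\begin{equation}\label{eq:T}
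E\,T_f(x\one+\bU)=f(x)\,E\,e^{t\cdot\bU},\qquad f\in\E_t .
\end{equation}
To see this, change signs as in \eqref{eq:sign}. The $i$th numerator then has mean $e^{\lambda x}E\{(s_ix+a\cdot\bU)^de^{t\cdot\bU}\}$. This is one polynomial of degree at most $d$, evaluated at $s_i$, and the divided difference defining $T_f$ extracts its coefficient of degree $d$.

The unknown factor in \eqref{eq:T} is the same for every $f\in\E_t$, so it acts only as a weight on the individual. For a real representation we take $P=T_p$ and $Q=T_q$. Then
\begin{equation}\label{eq:PQ}
E\,Q(x\one+\bU)=\omega,\qquad E\,P(x\one+\bU)=H(x)\,\omega,
\end{equation}
where $\omega=q(x)E\prod_j\cosh(t_jU_j)>0$.

For a general representation the factor may be complex or zero, and we use four blocks of $r$ replicates. For $s\in[0,1]$ put $w^s_j=sw_j+(1-s)w_{r+j}$ and $\widetilde w^s_j=sw_{2r+j}+(1-s)w_{3r+j}$, and define
\[P(w)=\operatorname{Re}\int_0^1T_p(w^s)\overline{T_q(\widetilde w^s)}\,ds,\qquad Q(w)=\operatorname{Re}\int_0^1T_q(w^s)\overline{T_q(\widetilde w^s)}\,ds .\]
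Suppose the errors are independent and symmetric, with a common moment generating function $M$ which is finite on an open vertical strip containing every $\pm t_j$. Then \eqref{eq:T} gives \eqref{eq:PQ} with
\[\omega=|q(x)|^2\int_0^1\prod_{j=1}^r\bigl|M(st_j)M((1-s)t_j)\bigr|^2\,ds .\]
Each function $M(st_j)$ is analytic in $s$ and equals one at $s=0$, so it has finitely many zeros in $[0,1]$. Hence $\omega>0$ whenever $q(x)\neq0$.

\subsection{Illustration and Theoretical Justification}
The logistic function is $e^{\eta/2}/(e^{\eta/2}+e^{-\eta/2})$, a real representation with $t=1/2$. The procedure uses two replicates and gives
\[\psi=D_2^*\{Ye^{-\eta_1^*/2}-(1-Y)e^{\eta_1^*/2}\},\]
an equation of the kind found by \citet{Buzas}. The cube of the logistic function, a skewed response curve, lies outside the linear-fractional class. It has a real representation with $t=(1,1/2)$, for which
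\[P=e^{\eta_1^*+\eta_2^*/2},\qquad Q=2\cosh(\eta_1^*+\eta_2^*/2)+6\cosh(\eta_1^*-\eta_2^*/2),\]
so three replicates suffice. A ratio of polynomials of degree less than $2^r$ has a representation with $t=0\in\R^r$, and then $P$ and $Q$ are polynomials.

Several familiar response functions have no representation. By Lindel\"of's theorem, an entire function which is a quotient of two entire functions of exponential type is itself of exponential type \citep[Chapter~I]{Levin}. The normal distribution function grows too quickly along the imaginary axis, and $1-\exp(-e^\eta)$ grows too quickly along $\operatorname{Im}\eta=\pi$. The Cauchy distribution function has no meromorphic continuation to $\C$. The probit, complementary log-log, and cauchit models therefore have infinite order. Our main theorem shows that where this procedure is unavailable, every other procedure fails as well.

To state it, omit $Z$. Fix a compact interval $I$ and a nonempty bounded open set $\Theta_0$ of pairs $\theta=(\alpha,\beta)$, whose closure does not meet $\{\beta=0\}$. Let $H$ be real-analytic, with $H'>0$, on an open interval containing $\alpha+\beta x$ for all $x\in I$ and all $\theta$ in that closure. Consider the models with $k$ replicates in which $X$ has a density on $I$, $EY^4<\infty$, and (A1) and (A3) hold with $m(x)=H(\alpha+\beta x)$ for some $\theta\in\Theta_0$. Let $\mathcal P^{\mathrm{exp}}_{k,c}$ consist of those with $Ee^{c|U_1|}<\infty$, and $\mathcal P^{\mathrm{pol}}_{k,c}$ of those with $E|U_1|^c<\infty$.

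\begin{theorem}\label{thm:main}
In this setting the following are equivalent.
\begin{itemize}
\item[(i)] For some finite $k$ and $c>0$, $\theta$ is identified in $\mathcal P^{\mathrm{exp}}_{k,c}$.
\item[(ii)] For some finite $k$ and $c>0$, there is an estimator of $\theta$ which is root-$n$ consistent and asymptotically normal at every member of $\mathcal P^{\mathrm{exp}}_{k,c}$.
\item[(iii)] $H$ is a ratio of exponential polynomials.
\end{itemize}
With $\mathcal P^{\mathrm{pol}}_{k,c}$ in place of $\mathcal P^{\mathrm{exp}}_{k,c}$, each of (i) and (ii) is equivalent to $H$ being rational. If $0<H<1$, both classifications remain true when $Y$ is required to be binary.
\end{theorem}

The two directions follow from more precise results. The first concerns the estimator of Section~\ref{sec:proc}, and allows unbounded covariates.

\begin{theorem}\label{thm:pos}
Suppose that (A1) holds with $m=H(\theta_0^\top D)$, that $\theta_0$ is interior to the compact set $\Theta$, and that $E(DD^\top)$ is nonsingular. Let $H$ be real-analytic, with $H'>0$, on an open interval containing $\theta^\top D$ for all $\theta\in\Theta$. Assume one of the following.
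\begin{itemize}
\item[(R)] $H$ has a real representation of length $r$, $k\ge r+1$, and (A2) holds.
\item[(C)] $H$ has a representation of length $r$, $k\ge4r+1$, (A3) holds, and $q(\theta^\top D)\ne0$ almost surely for each $\theta\in\Theta$.
\end{itemize}
There is a constant $c$, depending only on the representation and $\Theta$, such that if $EY^4<\infty$ and $Ee^{c\|D_j^*\|}<\infty$ for all $j$, then
\[\sqrt n(\widehat\theta-\theta_0)\stackrel{d}{\longrightarrow}\mathcal N(0,A^{-1}BA^{-1}).\]
Here $A=-E\,\partial_\theta\psi(\theta_0)$ is positive definite and $B=E\,\psi(\theta_0)\psi(\theta_0)^\top$. In case (R) with $t=0$, the exponential moment may be replaced by $E\|D_j^*\|^c<\infty$.
\end{theorem}

The converse needs neither a parametric family nor monotonicity.

\begin{theorem}\label{thm:neg}
Let $m$ be real-analytic on a neighbourhood of a compact interval $I$, with $y_0<m<y_1$ on $I$. Fix $k\ge1$ and $c>0$. Suppose that either
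\begin{itemize}
\item[(E)] $k<\ord(m)$, or
\item[(P)] $m$ is not a ratio of two polynomials of degree less than $2^k$.
\end{itemize}
Then there are $\delta>0$ and a single distribution $\Pi$ on $\{y_0,y_1\}\times\R^k$ such that the following hold for every continuous $\widetilde m$ with $\sup_I|\widetilde m-m|\le\delta$.
\begin{itemize}
\item[(a)] There is a model satisfying (A1) and (A3), with regression function $\widetilde m$, in which $(Y,\bX^*)$ has distribution $\Pi$. In this model $X$ has a density on $I$, $F$ has a smooth density, and $Y$ is independent of $(F,\bU)$ given $X$. The errors satisfy $Ee^{c|U_1|}\le2$ in case (E), and $E|U_1|^c<\infty$ in case (P).
\item[(b)] For every $\varepsilon>0$ we may require in addition that $F$ be a function of $X$, if the distribution of $(Y,\bX^*)$ need only be within $\varepsilon$ of $\Pi$ in total variation.
\end{itemize}
\end{theorem}

Since $c$ is arbitrary, the errors in case (E) can be as small as we please. Part (b) covers replicates which are independent and identically distributed given $X$ alone. Take two parameter values, a distance $\Delta$ apart, whose regression functions are within $\delta$ of $m$. Letting $\varepsilon\to0$ shows that, at every sample size, every estimator errs by at least $\Delta/2$ with worst-case probability at least one half. This is compatible with \citet{HS}, whose result gives identification under further conditions and makes no claim of uniformity.

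Theorems~\ref{thm:pos} and~\ref{thm:neg} also count replicates. If $H$ has a real representation of minimal length, then the least $k$ for which Theorem~\ref{thm:main}(i) holds is either $\ord(H)$ or $\ord(H)+1$. For the existence of an unbiased estimating function the count is exact, even if errors are assumed to be bounded.

\begin{theorem}\label{thm:score}
Let $m$ be real-analytic on a neighbourhood of a compact interval $I$. Then $k\ge\ord(m)$ if and only if there are continuous $P,Q:\R^k\to\R$ such that
\[E\,P(x\one+\bU)=m(x)\,E\,Q(x\one+\bU)\]
for all $x\in I$ and all bounded, symmetric, independent and identically distributed errors, with $E\,Q(x\one+\bU)\neq0$ in at least one such case.
\end{theorem}

For a binary outcome every estimating function has the form $YQ-P$. Theorem~\ref{thm:score} thus plays the role, for unknown symmetric errors, of the result of \citet{Stef} that unbiased correction under normal errors requires an entire function.

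\subsection{Extensions of the Core Procedure}\label{sec:ext}
Theorem~\ref{thm:pos} holds for a vector covariate $X$, with the same proof and the same number of replicates. Sign reversal in (A2) and (A3) then refers to the whole error vector of a replicate.

The single-index form and monotonicity can also be removed. Suppose that $m_\theta(x,z)=p_\theta/q_\theta$, where $p_\theta$ and $q_\theta$ are polynomials of degree at most one in each of $v_1,\dots,v_r$, with real coefficients depending on $(z,\theta)$. Each $v_j$ is either $x$ or $e^{\lambda_j(\theta)x}$, with $\lambda_j$ real, and repetitions are allowed. The Michaelis--Menten, Emax, and four-parameter logistic curves have $r=1$.

Every monomial is a product which takes one entry from each pair $(1,v_j)$. Replace this pair by $(1,X_j^*)$ if $v_j=x$, and by $(e^{-\lambda_jX_j^*/2},e^{\lambda_jX_j^*/2})$ otherwise. Doing so on three disjoint blocks of $r$ replicates turns $(p_\theta,q_\theta)$ into statistics $(P^{(b)}_\theta,Q^{(b)}_\theta)$, for $b=1,2,3$. Define
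\[\psi(\theta,\vartheta)=\bigl(YQ^{(1)}_\theta-P^{(1)}_\theta\bigr)\bigl(Q^{(2)}_\theta P^{(3)}_\vartheta-P^{(2)}_\theta Q^{(3)}_\vartheta\bigr),\]
and let $\widetilde\theta$ minimize $\int_\Theta\{n^{-1}\sum_i\psi_i(\theta,\vartheta)\}^2d\vartheta$ over $\theta\in\Theta$.

\begin{theorem}\label{thm:gen}
Suppose that (A1) and (A2) hold with $m=m_{\theta_0}$, that $k\geq3r$, that $X$ is bounded, and that $\theta_0$ is interior to the compact set $\Theta$. Let the coefficients and exponents be twice continuously differentiable in $\theta$ near $\Theta$, and bounded together with these derivatives, uniformly in $z$. Let $q_\theta(X,Z)$ be bounded below by a positive constant. Assume that $\Pr\{m_\theta(X,Z)\neq m_{\theta_0}(X,Z)\}>0$ for $\theta\neq\theta_0$, and that $E(\dot m\dot m^\top)$ is nonsingular, where $\dot m=\partial_\theta m_{\theta_0}(X,Z)$. If $EY^4<\infty$ and $Ee^{c|U_j|}<\infty$ for all $j$, with $c$ sufficiently large in terms of the family, then $\sqrt n(\widetilde\theta-\theta_0)$ is asymptotically normal with mean zero.
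\end{theorem}

\section{Discussion}
Symmetry of the errors is a useful substitute for independence from the truth, but only for particular regression functions. The logit and probit links, often treated as interchangeable, fall on opposite sides of the line. Tails matter as well. Under moment conditions alone, logistic and log-linear regression also fail to be identified. Corrections for heavy-tailed errors in these models, such as those studied by \citet{SWY}, therefore need a further assumption, such as a common error distribution, or else validation data.

There are limits to what we have shown. Theorem~\ref{thm:neg} concerns the model as a whole, and particular distributions of the data may still determine the parameter. The radius $\delta$ depends on $k$ and $c$ and may be very small, so accurate approximate corrections are not excluded. For uniformly bounded errors our only converse is Theorem~\ref{thm:score}. The converses concern the conditional mean, which is the whole model for a binary outcome; a full likelihood for another kind of outcome may carry more information. Symmetry about zero excludes systematic over- or under-reporting. Finally, we have not studied the efficiency or the finite-sample behaviour of the estimators.

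\appendix
\section*{Proof of Theorems}
The converses rest on three lemmas. We place $X$ and the errors on a fine lattice. Lemma~\ref{lem:lattice} shows that this creates no new representation of $m$. Lemma~\ref{lem:ghost} then supplies signed perturbations which mimic a change in $m$, and Lemma~\ref{lem:cone} allows us to apply them while preserving (A3).

Put $N=2^k$ and $J=J_h=\{j\in\Z:jh\in I\}$. Call a real function on $\Z^k$ \emph{invariant} if it is unchanged by sign changes and permutations of the coordinates. We identify summable functions with signed measures. For a family $g=(g_j)_{j\in J}$ of summable functions, write $mg=(m(jh)g_j)_{j\in J}$ and
\[\pi(g)=\sum_{j\in J}\sum_{u\in\Z^k}g_j(u)\,\delta_{h(j\one+u)},\]
where $\delta_x$ is a unit mass at $x$. If $g_j(u)=\Pr(X=jh,\bU=hu)$, then $\pi(g)$ is the distribution of $\bX^*$, and $\pi(mg)$ is the measure $E(Y;\bX^*\in\cdot)$. For $z\in(\C\setminus\{0\})^k$ put $z^u=\prod_iz_i^{u_i}$ and
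\[R_z(s)=\prod_{\epsilon\in\{-1,1\}^k}(s-z^\epsilon).\]
Throughout, $m$ is real-analytic on a neighbourhood of $I$.

\begin{lemma}\label{lem:lattice}
Suppose $k<\ord(m)$. For all sufficiently small $h$, the following holds for every $z\in(\C\setminus\{0\})^k$. If two sequences $(p_j)_{j\in\Z}$ and $(q_j)_{j\in\Z}$ satisfy the linear recurrence with characteristic polynomial $R_z$, and $p_j=m(jh)q_j$ for all $j\in J$, then both sequences are zero.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples along a sequence $h\to0$, with $z$ depending on $h$. We pass to subsequences without comment.

\emph{Grouping the roots.} We may assume that for each pair $\epsilon,\epsilon'$ the quantity $(z^{\epsilon-\epsilon'}-1)/h$ either converges in $\C$ or tends to infinity. Convergence defines an equivalence relation on sign vectors. In each class $C$ choose a member $\epsilon_C$ and put $\zeta_C=z^{\epsilon_C}$. Using the principal logarithm, write
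\[z^\epsilon=\zeta_Ce^{h\lambda_{\epsilon,h}},\qquad\lambda_{\epsilon,h}\to\lambda_\epsilon,\qquad\epsilon\in C .\]
For small $h$, roots in different classes are distinct. The general solution of the recurrence therefore gives
\[p_j=\sum_C\zeta_C^j\,p_{C,h}(jh),\qquad q_j=\sum_C\zeta_C^j\,q_{C,h}(jh),\]
where $p_{C,h}$ and $q_{C,h}$ solve $\prod_{\epsilon\in C}(d/dx-\lambda_{\epsilon,h})f=0$.

Discard the classes for which both functions vanish. We may assume that these classes do not depend on $h$, and at least one class remains. Let $a_{C,h}>0$ be the Euclidean norm of the initial data of the pair at zero. We may assume that the normalized initial data converge. Then $(p_{C,h},q_{C,h})/a_{C,h}$ converges, locally uniformly on $\C$, to a nonzero pair $(p_C,q_C)$ of solutions of $\prod_{\epsilon\in C}(d/dx-\lambda_\epsilon)f=0$.

\emph{No class gives a relation by itself.} Suppose that $\sum_{\epsilon\in C}n_\epsilon(\epsilon-\epsilon_C)=0$ for integers $n_\epsilon$. Then $\exp(h\sum n_\epsilon\lambda_{\epsilon,h})=1$. The exponent tends to zero, so it is eventually zero, and $\sum n_\epsilon\lambda_\epsilon=0$. The linear relations among integer vectors are spanned by integer relations. Hence some $t\in\C^k$ satisfies $\lambda_\epsilon=(\epsilon-\epsilon_C)\cdot t$ for all $\epsilon\in C$. After multiplication by $e^{(\epsilon_C\cdot t)x}$, both $p_C$ and $q_C$ lie in $\E_t$. Since $k<\ord(m)$, the function $f_C=p_C-mq_C$ is not identically zero.

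\emph{Different classes cannot cancel.} Choose a closed complex disc, whose real diameter lies in $I$, on which $m$ is analytic and no $f_C$ vanishes. Put $f_{C,h}=(p_{C,h}-mq_{C,h})/a_{C,h}$. For $jh$ in the disc,
\begin{equation}\label{eq:classes}
\sum_Ca_{C,h}\,\zeta_C^j\,f_{C,h}(jh)=0 .
\end{equation}
Here the coefficients are nonzero and the functions converge uniformly to limits without zeros. With one class this is impossible.

With several classes, fix one of them, $C_1$, and put $\xi_C=\zeta_C/\zeta_{C_1}$ and $g_{C,h}=f_{C,h}/f_{C_1,h}$. Divide \eqref{eq:classes} by $\zeta_{C_1}^jf_{C_1,h}(jh)$, and subtract the result at $j$ from the result at $j+1$. The class $C_1$ disappears. Each other class now has coefficient $a_{C,h}(\xi_C-1)\ne0$, base $\xi_C$, and function
\[g_{C,h}(x)+\Bigl(h+\frac h{\xi_C-1}\Bigr)\frac{g_{C,h}(x+h)-g_{C,h}(x)}h .\]
The factor in parentheses tends to zero, because $C\neq C_1$. By Cauchy's estimate, this function converges to $f_C/f_{C_1}$ uniformly on a smaller concentric disc. The ratios of the bases are unchanged. We thus have an identity of the form \eqref{eq:classes} with one class fewer, and repetition gives a contradiction.
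\end{proof}

\begin{lemma}\label{lem:ghost}
In case (E) of Theorem~\ref{thm:neg}, for all sufficiently small $h$ and each $l\in J$, there is a family $b^l=(b^l_j)_{j\in J}$ of finitely supported invariant functions with
\begin{equation}\label{eq:ghost}
\pi(b^l)=0,\qquad\pi(mb^l)=\delta_{lh\one}.
\end{equation}
In case (P), for all sufficiently small $h$, there are families $b^l$ of invariant functions decreasing faster than every power, and a symmetric probability density $\phi$ in the Schwartz class, such that \eqref{eq:ghost} holds after convolution with $\phi^{\otimes k}$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\R[y_1,\dots,y_k]$, where $y_i=z_i+z_i^{-1}$. This is the ring of real Laurent polynomials unchanged by each substitution $z_i\mapsto z_i^{-1}$. Its elements are the generating functions $\sum_ug(u)z^u$ of the finitely supported functions which are unchanged by sign changes. The generating function of $\pi(g)$, in lattice units, is $\sum_j(z_1\cdots z_k)^jg_j(z)$.

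As a polynomial in $s$, $R_z$ has coefficients in $\mathcal A$, is monic of degree $N$, and has constant term one. So $\mathcal M=\mathcal A[s]/(R_z)$ is a free $\mathcal A$-module with basis $1,\dots,s^{N-1}$, and $s$ is invertible in it. Define
\[L:\mathcal A^J\to\mathcal M^2,\qquad Lg=\Bigl(\sum_jg_js^j,\ \sum_jm(jh)g_js^j\Bigr).\]
This is a $2N\times|J|$ matrix of polynomials in $y$.

Every $y\in\C^k$ arises from some $z\in(\C\setminus\{0\})^k$. If $L(y)$ has rank less than $2N$, there are linear functionals $\Lambda_0,\Lambda_1$ on $\C[s]/(R_z)$, not both zero, with $\Lambda_0(s^j)=m(jh)\Lambda_1(s^j)$ for $j\in J$. The sequences $p_j=\Lambda_0(s^j)$ and $q_j=\Lambda_1(s^j)$ satisfy the recurrence with characteristic polynomial $R_z$, and they are not both zero.

\emph{Case (E).} By Lemma~\ref{lem:lattice}, for small $h$ the $2N\times2N$ minors of $L$ have no common zero in $\C^k$. By Hilbert's Nullstellensatz, some combination of them with polynomial coefficients equals one. Taking real parts, the coefficients can be chosen in $\mathcal A$. By Cramer's rule, each minor times any element of $\mathcal M^2$ lies in the image of $L$. Hence $L$ is onto. Choose $b^l$ with $Lb^l=(0,s^l)$. Substituting $s=z_1\cdots z_k$, which is a root of $R_z$, gives \eqref{eq:ghost}. Averaging over permutations of the coordinates preserves \eqref{eq:ghost} and makes each $b_j^l$ invariant.

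\emph{Case (P).} At $y=2\one$ we have $R_z=(s-1)^N$. If $L(2\one)$ had rank less than $2N$ along a sequence $h\to0$, there would be polynomials $p_h,q_h$ of degree less than $N$, not both zero, with $p_h=mq_h$ on $hJ$. Normalizing their coefficients and passing to a limit would contradict (P). So for small $h$ some minor is nonzero at $2\one$.

Cramer's rule now solves $Lb^l=(0,s^l)$ in real rational functions of $y$ which are regular near $2\one$. Multiply these by a smooth cutoff, supported where they are regular and equal to one near $2\one$, and set $y_i=2\cos\xi_i$. The results are smooth, real, periodic, and even in each $\xi_i$. Their Fourier coefficients $b_j^l(u)$ are therefore real, unchanged by sign changes, and rapidly decreasing. Substitute $s=z_1\cdots z_k$ and average over permutations as before. The two sides of each identity in \eqref{eq:ghost} then have the same Fourier transform near the origin.

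Finally, take $\phi$ proportional to the square of the Fourier transform of a nonzero, real, even, smooth function with sufficiently small support. The Fourier transform of $\phi^{\otimes k}$ is then supported in that neighbourhood of the origin.
\end{proof}

For the last lemma, let $\rho(a)=2^{-a}$, or let $\rho(a)=(1+a)^{-K}$ with $K>k$. For a set of integers $B=\{0=a_0<a_1<\dots<a_d\}$ define
\[w(B)=\rho(a_d)\prod_{i=1}^d(1+a_i-a_{i-1})^{-2}.\]
For $u\in\Z^k$ put $B(u)=\{0,|u_1|,\dots,|u_k|\}$ and $w(u)=w(B(u))$. Since $w(u)\le\rho(\|u\|_\infty)$, the function $w$ is summable. Let $\mathcal B$ be the Banach space of invariant functions with $\|g\|_w=\sup_u|g(u)|/w(u)<\infty$. For nonempty $S\subseteq\{1,\dots,k\}$ put
\[\nu_{u,S}=\frac1{2|S|}\sum_{i\in S}(\delta_{u_i}+\delta_{-u_i}),\qquad G=\sum_{u\in\Z^k}\sum_Sw(u)\,\nu_{u,S}^{\otimes k}.\]

\begin{lemma}\label{lem:cone}
(a) Convolution with an invariant function $b$ is a bounded operator on $\mathcal B$ whenever $\sum_v|b(v)|(1+2\|v\|_\infty)^{2k}/\rho(\|v\|_\infty)<\infty$.

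(b) $G\in\mathcal B$. Every $g\in\mathcal B$ with $\|g-G\|_w\le e^{-k}/2$ can be written as
\[g=\sum_{u,S}\mu_g(u,S)\,\nu_{u,S}^{\otimes k},\qquad\tfrac12w(u)\le\mu_g(u,S)\le\tfrac32w(u),\]
where each $\mu_g(u,S)$ depends continuously on $g$.
\end{lemma}

\begin{proof}
(a) A gap of length zero would contribute a factor of one to $w$. We can therefore compute $w(u)$ from the ordered absolute values of the coordinates, with ties retained. Replacing $u$ by $u-v$ moves each ordered value by at most $\|v\|_\infty$, and each gap by at most $2\|v\|_\infty$. Hence
\[w(u-v)\le w(u)(1+2\|v\|_\infty)^{2k}/\rho(\|v\|_\infty),\]
which gives the claim.

(b) For every $d\geq1$,
\[\sum_{a=1}^{d-1}(1+a)^{-2}(1+d-a)^{-2}\le8(1+d)^{-2},\qquad\sum_{a\ge1}(1+a)^{-2}\le1 .\]
A point added to $B$ either splits a gap or lies beyond its maximum, and $\rho$ is decreasing. So if $|B|\le k+1$, then $\sum_{a\notin B}w(B\cup\{a\})\le(8k+1)w(B)$, where $a$ ranges over positive integers. By iteration, the total weight of the supersets of $B$ with at most $k+1$ elements is at most $C_kw(B)$, for a constant $C_k$.

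Now $\nu_{u,S}^{\otimes k}(v)=0$ unless $B(v)\subseteq B(u)$, and at most $(2k+1)^k$ vectors $u$ share the same set $B(u)$. Hence $G(v)\le2^k(2k+1)^kC_kw(v)$, and $G\in\mathcal B$.

Let $\sigma_u$ be the distribution obtained from $u$ by a uniformly random permutation and independent random signs. The polarization identity, which follows from inclusion--exclusion, gives
\begin{equation}\label{eq:polar}
\sigma_u=\sum_S\tau_S\,\nu_{u,S}^{\otimes k},\qquad\tau_S=(-1)^{k-|S|}\frac{|S|^k}{k!},\qquad|\tau_S|\le e^k .
\end{equation}
Every summable invariant $f$ equals $\sum_uf(u)\sigma_u$. Applying this to $f=g-G$, we may take $\mu_g(u,S)=w(u)+\tau_S(g-G)(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Apply the lemmas on a compact interval $I'$ in the interior of $I$. By analyticity, (E) or (P) still holds on $I'$. Write $|G|$ for the total mass of $G$.

In case (E) take $\rho(a)=2^{-a}$. Since $G\in\mathcal B$ does not depend on $h$, we can fix $h$ so small that Lemma~\ref{lem:ghost} applies and
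\begin{equation}\label{eq:small}
\frac3{2|G|}\sum_uG(u)\bigl(e^{ch|u_1|}-1\bigr)\le\frac13 .
\end{equation}
Let $\phi$ be a centred normal density with $\int e^{c|v|}\phi(v)\,dv\le3/2$. In case (P) take $\rho(a)=(1+a)^{-c-k-1}$, and take $h$ and $\phi$ from Lemma~\ref{lem:ghost}. In both cases, convolution with each $b_j^l$ is bounded on $\mathcal B$ by Lemma~\ref{lem:cone}(a). Write $\simeq$ for equality after convolution with $\phi^{\otimes k}$.

\emph{Step 1: a covariate on the lattice.} For $d\in\R^J$, consider the linear system in $\mathcal B^J$ given by
\begin{equation}\label{eq:fix}
g_j=G-\sum_{l\in J}d_l\,b_j^l*g_l,\qquad j\in J .
\end{equation}
The linear operator on the right has norm $O(\|d\|_\infty)$. By the Neumann series there is $\delta_0>0$ such that, for $\|d\|_\infty\le\delta_0$, the system has a solution which is continuous in $d$ and satisfies $\|g_j-G\|_w\le e^{-k}/2$ for all $j$. Reduce $\delta_0$ so that $y_0<m-\delta_0$ and $m+\delta_0<y_1$ on $I$.

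Let $\mathbf G$ be the family with every member equal to $G$. Substituting \eqref{eq:ghost} into \eqref{eq:fix} gives $\pi(g)\simeq\pi(\mathbf G)$ and $\pi(mg)\simeq\pi(m\mathbf G)-\pi(dg)$, where $dg=(d_jg_j)_j$. That is,
\begin{equation}\label{eq:same}
\pi(g)\simeq\pi(\mathbf G),\qquad\pi((m+d)g)\simeq\pi(m\mathbf G).
\end{equation}
In particular, the total mass of $g$ is $|J||G|$.

Using Lemma~\ref{lem:cone}(b), draw $(j,u,S)$ with probability $\mu_{g_j}(u,S)/(|J||G|)$. Set $X=jh$. Let $F$ be $\nu_{u,S}$, scaled by $h$ and convolved with $\phi$. Draw the $k$ errors independently from $F$, and independently draw $Y\in\{y_0,y_1\}$ with mean $m(jh)+d_j$. By \eqref{eq:same}, neither the distribution of $\bX^*$ nor the measure $E(Y;\bX^*\in\cdot)$ depends on $d$. Since $Y$ takes two values, the distribution $\Pi_0$ of $(Y,\bX^*)$ does not depend on $d$.

The lattice part of the error vector has mass function at most $3G/(2|G|)$. In case (E), \eqref{eq:small} therefore gives $Ee^{c|U_1|}\le(4/3)(3/2)=2$. In case (P), the choice of $\rho$ gives $E|U_1|^c<\infty$.

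\emph{Step 2: a continuous covariate.} Put $\delta=\delta_0/2$. Choose $v_0>0$ so that $x+v\in I$ and $|m(x+v)-m(x)|\le\delta$ for all $x\in I'$ and $0\le v\le v_0$. Given $\widetilde m$, draw $V$ uniformly on $[0,v_0]$. Carry out Step 1 with $d_j=\widetilde m(jh+V)-m(jh)$, and then add $V$ to $X$.

The new $X$ has a density, since $V$ has one and $j$ takes finitely many values. Its regression function is $\widetilde m$. Given $V$, the observed data have distribution $\Pi_0$ with $V\one$ added to the replicates. Their unconditional distribution $\Pi$ thus does not depend on $\widetilde m$. This proves (a).

\emph{Step 3: errors determined by the covariate.} The distributions $F$ used above form a countable list $F_1,F_2,\dots$. Partition $I$ into cells of length at most $\varrho$, and partition each cell into countably many intervals. If an individual has $F=F_i$, move $X$ to a uniform point in the $i$th interval of its cell. Then regenerate $Y$ with mean $\widetilde m(X)$. The new $X$ has a density and determines $F$, and the marginal distribution of the errors is unchanged.

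Conditionally on $F$ and the old and new values of $X$, the distribution of $(Y,\bX^*)$ changes in total variation by at most
\[k\sup_{|v|\le\varrho}\|\phi(\cdot-v)-\phi\|_1+\sup_{|x-x'|\le\varrho}\frac{|\widetilde m(x)-\widetilde m(x')|}{y_1-y_0}.\]
This tends to zero with $\varrho$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
If $k\ge\ord(m)$, take a representation of length $k$. By \eqref{eq:T}, the real parts of $(T_p,T_q)$ satisfy the required identity, as do the imaginary parts. Taking $\bU=0$ shows that one of these pairs is nontrivial.

Conversely, let $k<\ord(m)$ and let $P,Q$ satisfy the identity. By \eqref{eq:polar} and linearity, it continues to hold when the distribution of $\bU$ is replaced by any finitely supported invariant signed measure. Take $h$ small, $l\in J$, and a finitely supported symmetric distribution $\nu$ on $\Z$. Put $g_j=b_j^l*\nu^{\otimes k}$. Apply the identity at $x=jh$ to $g_j$, scaled by $h$, and sum over $j$. By \eqref{eq:ghost},
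\[0=\int P\,d\pi(g)=\int Q\,d\pi(mg)=\sum_uQ(lh\one+hu)\,\nu^{\otimes k}(u).\]
As $h\to0$, any $x\in I$ and any bounded symmetric error can be approximated by rounding symmetrically to the lattice. Continuity gives $E\,Q(x\one+\bU)=0$ in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The functions $P$ and $Q$ and their first derivatives are bounded by $C\exp(C\sum_j|w_j|)$ for some constant $C$. In case (R) with $t=0$ they are polynomials. By H\"older's inequality, for $c$ large enough, $\psi$ and $\partial_\theta\psi$ have a square-integrable envelope on a neighbourhood of $\Theta$. The same is true with $Y$ replaced by its conditional mean.

Put $\Psi(\theta)=E\psi(\theta)$. By (A1), we may replace $Y$ by $H(\theta_0^\top D)$ in this expectation. By reversing the sign of $U_{\ell+1}$, we may replace $D_{\ell+1}^*$ by $D$. Now condition on $(X,Z)$ in case (R), or on $(X,Z,F)$ in case (C). For $c$ large enough, the moment conditions of Section~\ref{sec:form} hold almost surely for the errors in the index. Then \eqref{eq:PQ} gives
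\[\Psi(\theta)=E\bigl[\omega_\theta\,D\{H(\theta_0^\top D)-H(\theta^\top D)\}\bigr],\]
where $\omega_\theta$, the conditional mean of $Q(\eta^*(\theta))$, is almost surely positive.

Thus $\Psi(\theta_0)=0$. Since $H$ is strictly increasing and $E(DD^\top)$ is nonsingular, $(\theta_0-\theta)^\top\Psi(\theta)>0$ for all other $\theta\in\Theta$. The envelope permits differentiation under the conditional and unconditional expectations, giving
\[A=E\{\omega_{\theta_0}H'(\theta_0^\top D)DD^\top\},\]
which is positive definite.

Let $\Psi_n=n^{-1}\sum_i\psi_i$. The uniform law of large numbers applies to $\Psi_n$ and its derivative. As $\theta_0$ is the unique zero of $\Psi$ on a compact set, $\widehat\theta$ is consistent. With probability tending to one, $\widehat\theta$ is interior and $\partial_\theta\Psi_n(\widehat\theta)$ is nonsingular. The first-order condition then forces $\Psi_n(\widehat\theta)=0$. A Taylor expansion gives $\sqrt n(\widehat\theta-\theta_0)=A^{-1}\sqrt n\,\Psi_n(\theta_0)+o_p(1)$, and the central limit theorem completes the proof.
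\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A parameter which can be estimated consistently is identified, so (ii) implies (i) for either class.

Suppose $H$ is a ratio of exponential polynomials, and let $\Theta$ be the closure of $\Theta_0$. The denominator $q$ has isolated zeros, $X$ has a density, and $\beta\ne0$ on $\Theta$. So case (C) of Theorem~\ref{thm:pos} applies and gives (ii). If $H$ is rational, write it in lowest terms with a positive denominator. This is a real representation with $t=0$, and case (R) gives (ii) for $\mathcal P^{\mathrm{pol}}_{k,c}$.

For the remaining implications fix $\theta\in\Theta_0$ and put $m(x)=H(\alpha+\beta x)$. If $H$ is not a ratio of exponential polynomials, then (E) holds for every $k$. If $H$ is not rational, then (P) holds for every $k$. In either case, for every $k$ and $c$, Theorem~\ref{thm:neg}(a) shows that all parameters near $\theta$ can produce the same distribution of observed data within the relevant class. So (i) fails. If $0<H<1$, we may take $y_0=0$ and $y_1=1$.
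\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For $c$ large enough, $\psi(\theta,\vartheta)$ and its derivatives up to order two have a square-integrable envelope. By (A1) and (A2), we may compute its mean by replacing $Y$ with $m_{\theta_0}$ and averaging over the sign of each $U_j$ separately. Under this average, $(1,X_j^*)$ becomes $(1,X)$, and $(e^{-\lambda_jX_j^*/2},e^{\lambda_jX_j^*/2})$ becomes
\[e^{-\lambda_jX/2}\cosh(\lambda_jU_j/2)\,(1,e^{\lambda_jX}).\]
Each block therefore averages to a positive multiple of $(p,q)$, and
\[\Psi(\theta,\vartheta)=E\psi(\theta,\vartheta)=E\{\omega(\theta,\vartheta)(m_{\theta_0}-m_\theta)(m_\vartheta-m_\theta)\},\]
where $\omega>0$ is twice continuously differentiable in its arguments.

We have $\Psi(\theta_0,\cdot)=0$, while $\Psi(\theta,\theta_0)>0$ for $\theta\ne\theta_0$. By continuity in $\vartheta$, the integral $\int_\Theta\Psi(\theta,\vartheta)^2d\vartheta$ vanishes only at $\theta_0$. The uniform law of large numbers gives consistency.

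Put
\[\Gamma(\vartheta)=\partial_\theta\Psi(\theta_0,\vartheta)=-E\{\omega(\theta_0,\vartheta)\,\dot m\,(m_\vartheta-m_{\theta_0})\}.\]
Its derivative at $\vartheta=\theta_0$ is the nonsingular matrix $-E\{\omega(\theta_0,\theta_0)\dot m\dot m^\top\}$. So no nonzero linear combination of the coordinates of $\Gamma$ vanishes identically near $\theta_0$, and $\Sigma=\int_\Theta\Gamma\Gamma^\top d\vartheta$ is nonsingular.

Let $\Psi_n$ be the sample average of $\psi$. The expected squared norm of $\sqrt n\,\Psi_n(\theta_0,\cdot)$ in $L^2(\Theta)$ is bounded, and $\partial_\theta\Psi_n$ converges uniformly. Expanding the first-order condition $\int_\Theta\partial_\theta\Psi_n(\widetilde\theta,\vartheta)\Psi_n(\widetilde\theta,\vartheta)\,d\vartheta=0$ therefore gives
\[\sqrt n(\widetilde\theta-\theta_0)=-\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\int_\Theta\Gamma(\vartheta)\psi_i(\theta_0,\vartheta)\,d\vartheta+o_p(1).\]
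The summands are independent and identically distributed, with mean zero and finite variance, so the central limit theorem applies.
\end{proof}

\end{document}
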